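# A Short Convergence Proof for the Constrained Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wen and Topcu showed that the iterates of their constrained cross-entropy method converge almost surely to a connected internally chain recurrent set of an ordinary differential equation. We give a short, self-contained proof of this theorem. The idea is to examine the update only along convergent subsequences of iterates. Each such subsequence has a single limiting distribution, so no estimate has to be uniform in the parameter, and each sample quantile is located by two values of a distribution function. No theorem of stochastic approximation is invoked. The original analysis replaces indicator functions by continuous ones. We also treat the algorithm without this replacement, provided that there are no ties at the selection threshold, and we show by example that the proviso cannot be dropped.**

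## I. Introduction

Suppose that a policy must maximize an objective while keeping an expected cost below a bound, and that both quantities are available only through a black box. The *constrained cross-entropy (CCE)* method of Wen and Topcu [1], [2] repeatedly samples policies and moves the sampling distribution toward an elite subset of them. The elite consists of the policies of least cost while feasible samples are scarce, and of the best feasible policies otherwise. The main theorem about the method [1, Theorem 1] describes its limit set through an ordinary differential equation (ODE).

Most of the original proof is spent showing that the sampled update approaches the exact update at the current parameter, which keeps moving. Quantiles are written as minimizers of a loss function. A covering argument gives uniform convergence of the empirical loss, and the minimizers are shown to be well separated, uniformly in the parameter. The conclusion is then drawn from a limit set theorem of Benaïm [3]. This raises a question: how much of that uniformity does the conclusion need?

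It needs none of it. It is enough that the sampled update tends to the exact update at $v$ along every subsequence on which the parameters tend to $v$. This follows from a law of large numbers for countably many fixed functions, and it yields the ODE by bounded convergence.

The paper makes three contributions. First, it proves the theorem in this way (Section IV-D). Beyond elementary analysis, the proof uses Hoeffding's inequality, the Borel–Cantelli lemma, the convergence of $L^2$-bounded martingales and the Arzelà–Ascoli theorem. Second, it extends the result, by one counting identity, to the algorithm without the smoothing used in the proof in [1] (Section IV-E). Third, it shows that this extension fails if ties are unrestricted (Section V).

## II. Related Work

The closest work is the proof in [1], which adapts the analysis of the unconstrained cross-entropy method by Hu, Hu and Chang [4]. Zhou and Hu [5] also combine a lemma on sample quantiles with the ODE method, for a gradient-based search algorithm. Zhang et al. [6] apply the theorem of [4] to a decentralized variant. From [1] we keep the use of Hoeffding's inequality with the Borel–Cantelli lemma, and the martingale treatment of the averaging term. The loss function, the covering and the uniform separation are replaced by the textbook argument that convergence of distribution functions implies convergence of a unique quantile [7, Ch. 21].

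Another line of work studies rank-based updates directly. Ollivier et al. [8] prove that such updates are consistent for a fixed sampling distribution, and they give tied points fractional weights. Kimura and Akimoto [9] analyze truncation selection for Gaussian distributions and quadratic objectives with an infinite population. Neither result concerns the limit set of a finite-sample recursion. The score used in Section IV-E is the feasibility-first ranking familiar from Deb [10].

The description of limit sets by chain recurrence is due to Benaïm [3]. Taking limits of time-shifted interpolations goes back to Kushner and Clark [11]. Building chains from those limits is the method of Benaïm, Hofbauer and Sorin [12], and Goebel and Teel [13] give a recent extension to hybrid systems. Our Lemma 1 is this known argument, arranged so that its hypothesis concerns only subsequences. Thus the individual tools are classical, and the simplification comes from joining them through that hypothesis.

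## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of a function. A *subsequence* is any sequence of indices tending to infinity. The *limit set* of a bounded sequence is the set of its subsequential limits. The distance from the sequence to its limit set tends to zero.

**Definition 1.** For $r\in(0,1)$, a number $\xi$ is an *$r$-quantile* of a random variable $Y$ if $\Pr(Y\le \xi)\ge r$ and $\Pr(Y\ge \xi)\ge 1-r$.

**Definition 2.** A nonempty compact set $\Omega$ is *internally chain recurrent* for an ODE if the following holds. For all $p\in\Omega$ and $\varepsilon,T>0$, there are integral curves $x^1,\dots,x^k:\mathbb R\to\Omega$ and times $T_1,\dots,T_k\ge T$ such that
$$x^1(0)=p,\qquad |x^i(T_i)-x^{i+1}(0)|<\varepsilon\ \ (i<k),\qquad |x^k(T_k)-p|<\varepsilon .$$

When integral curves are unique, this says that $\Omega$ is invariant and that each of its points is chain recurrent for the flow restricted to $\Omega$, as in [1], [3].

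## IV. Constrained Cross-Entropy Framework

Sections IV-A to IV-C recall the setting of [1].

### A. Problem Formulation

Policies are indexed by $\theta\in\Theta\subset\mathbb R^{d_\theta}$. Their objective and constraint values are measurable functions $G(\theta)>0$ and $H(\theta)$, and $\theta$ is *feasible* if $H(\theta)\le d$. As in the analysis in [1], these values are evaluated exactly.

Samples are drawn from a natural exponential family with densities
$$f_v(\theta)=\exp\big(v^\top\Gamma(\theta)-K(v)\big),\qquad v\in\mathcal V\subset\mathbb R^{d_v},$$
where $\Gamma$ is continuous and $K(v)$ normalizes the density on $\Theta$. We write $P_v$ and $\mathbb E_v$ for probability and expectation under $f_v$, and put $m(v)=\mathbb E_v[\Gamma]$.

**Assumption 1.** The matrix $\mathrm{Cov}_v[\Gamma]$ is positive definite for every $v\in\mathcal V$.

Both $\Theta$ and $\mathcal V$ will be compact. Then $K$ is smooth on $\mathbb R^{d_v}$, with gradient $m$ and Hessian $\mathrm{Cov}_v[\Gamma]$. The Hessian is positive definite everywhere, because all $P_v$ have the same null sets. Hence $m$ is injective, and it is a homeomorphism from $\mathcal V$ onto $m(\mathcal V)$.

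### B. Surrogate Objective

Fix an elite fraction $\rho\in(0,1)$. For a comparison $x\circ y$, let $\delta(x\circ y)\in[0,1]$ be its indicator or a continuous substitute, as specified in Section IV-C. Put $U=G\,\delta(H\le d)$. For thresholds $a,b\in\mathbb R$, define a function on $\Theta$ by
$$S_{a,b}=\delta(a>d)\,\delta(H\le a)+\delta(a\le d)\,\delta(U\ge b).$$
Let $\xi_H(v)$ be a $\rho$-quantile of $H$ and $\xi_U(v)$ a $(1-\rho)$-quantile of $U$ under $P_v$, and set $S_v=S_{\xi_H(v),\xi_U(v)}$. The surrogate objective and the exact elite mean are
$$L(v)=\mathbb E_v[GS_v],\qquad \Psi(v)=\frac{\mathbb E_v[GS_v\Gamma]}{L(v)}.$$
The ODE of interest [1, (12)] is
$$\dot\eta=F(\eta):=\Psi(m^{-1}(\eta))-\eta,\qquad \eta\in m(\mathcal V).\tag{1}$$
Its definition presupposes $L>0$ on $\mathcal V$. The proof in [1] uses the bound $L\ge\rho\inf G$, which holds whenever $\delta$ is at least the exact indicator. We use only positivity.

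### C. The Constrained Cross-Entropy Algorithm

The sample sizes $n_l$ and the coefficients $\alpha_l,\lambda_l\in[0,1]$ are fixed in advance.

> **Algorithm 1** (CCE [1]). Start from $v_1\in\mathcal V$ and $\hat\eta_1=0$. For $l=1,2,\dots$:
>
> 1. Draw $n_l$ independent samples from $f_{v_l}$. Let $\hat P_l$ be their empirical distribution and $\hat{\mathbb E}_l$ its expectation.
> 2. Assign selection weights $\hat S_l$ and compute $\hat\Psi_l=\hat{\mathbb E}_l[G\hat S_l\Gamma]\big/\hat{\mathbb E}_l[G\hat S_l]$.
> 3. Set $\hat\eta_{l+1}=\alpha_l\hat\Psi_l+(1-\alpha_l)\big(\lambda_l\hat{\mathbb E}_l[\Gamma]+(1-\lambda_l)\hat\eta_l\big)$.
> 4. Set $v_{l+1}=m^{-1}(\hat\eta_{l+1})$.

Two versions of the weights appear in [1].

*a) Continuous selection.* Each $\delta(x\circ y)$ is continuous in $(x,y)$, and $\hat S_l=S_{a,b}$, where $a$ and $b$ are the corresponding quantiles under $\hat P_l$. This is the version for which [1] proves its theorem: see its equation (14), its Remark 3, and the use of that remark in the proof of its Lemma 3. We allow any continuous substitutes. The $\delta$ inside $U$ may also be left exact.

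*b) Sharp selection.* Each $\delta$ is exact, and $\hat S_l$ is the indicator of a set $\Lambda_l$ of $k_l=\lceil\rho n_l\rceil$ samples. If at least $k_l$ samples are feasible, $\Lambda_l$ holds the $k_l$ feasible samples with the largest $G$. Otherwise it holds the $k_l$ samples with the smallest $H$. This is the version in the pseudocode of [1].

A run stops if the denominator in Step 2 vanishes or if $\hat\eta_{l+1}\notin m(\mathcal V)$. Let $\mathcal E$ be the event that it never stops.

### D. Convergence Analysis

This subsection uses continuous selection.

**Theorem 1** (Wen and Topcu [1, Theorem 1]). *Under Assumptions 1 and 2, with probability 1 the sequence $\{\hat\eta_l\}$ converges to a connected internally chain recurrent set of (1), namely its limit set. Without (2f), the same holds almost surely on $\mathcal E$.*

The remaining hypotheses are labeled as in [1].

**Assumption 2.**

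- *(2a)* $\Psi$ is continuous on the interior of $\mathcal V$, and (1) has a unique integral curve through each initial point.
- *(2b)* $n_l\asymp l^\beta$ and $\lambda_l=O(l^{-\lambda})$, where $\beta,\lambda>0$ and $\beta+2\lambda>1$. The gains $\alpha_l>0$ decrease to $0$, and $\sum_l\alpha_l=\infty$.
- *(2c)* The quantiles $\xi_H(v)$ and $\xi_U(v)$ are unique for every $v\in\mathcal V$.
- *(2d)* $\Theta$ and $\mathcal V$ are compact.
- *(2e)* $G$ and $H$ are bounded, and $\inf G>0$.
- *(2f)* Every $v_l$ is defined and lies in the interior of $\mathcal V$.

We impose (2c) only at the given $\rho$, whereas [1] imposes it at every level. Condition (2a) serves only to read Definition 2 in terms of a flow. Since (2f) implies $\mathcal E$, it suffices to prove the second sentence of the theorem.

Step 3 can be written as
$$\hat\eta_{l+1}=\hat\eta_l+\alpha_l(\hat\Psi_l-\hat\eta_l)+w_l,\qquad w_l=(1-\alpha_l)\lambda_l\big(\hat{\mathbb E}_l[\Gamma]-\hat\eta_l\big).\tag{2}$$
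The first lemma is deterministic and identifies what must be known about such a recursion.

**Lemma 1.** *Let $x_{l+1}=x_l+\alpha_ly_l+w_l$ in $\mathbb R^n$, where $\{x_l\}$ and $\{y_l\}$ are bounded, $\sum w_l$ converges, $0<\alpha_l\to0$ and $\sum\alpha_l=\infty$. Let $\Omega$ be the limit set of $\{x_l\}$. Suppose that $F:\Omega\to\mathbb R^n$ satisfies*
$$y_l\to F(p)\quad\text{along every subsequence on which }x_l\to p.\tag{3}$$
*Then $\Omega$ is connected and internally chain recurrent for $\dot x=F(x)$.*

*Proof.* The function $F$ is continuous. Indeed, if $p_j\to p$ in $\Omega$, choose $l_j\ge j$ with $|x_{l_j}-p_j|+|y_{l_j}-F(p_j)|<1/j$. Then (3) gives $F(p_j)\to F(p)$.

Adding the vanishing tail $\sum_{i\ge l}w_i$ to $x_l$ changes neither $\Omega$ nor (3), so we may assume $w_l=0$. Let $X$ be the piecewise linear path that leaves $x_l$ at time $\sum_{i<l}\alpha_i$ with velocity $y_l$. It is bounded and Lipschitz, and the lengths of its segments tend to zero. Hence $\Omega=\bigcap_t\overline{X([t,\infty))}$. As a decreasing intersection of nonempty compact connected sets, $\Omega$ is nonempty, compact and connected.

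By the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence on which $X(t_j+\cdot)$ converges locally uniformly to some $x:\mathbb R\to\Omega$. Call such an $x$ a *limit curve*. Along that subsequence, (3) gives $\dot X(t_j+s)\to F(x(s))$ for every $s$, where $\dot X$ is the right derivative. Bounded convergence yields
$$x(s)=x(0)+\int_0^sF(x(u))\,du,$$
so limit curves are integral curves.

Fix $p\in\Omega$ and $\varepsilon,T>0$. For all large $t$, the path $X(t+\cdot)$ is within $\varepsilon/3$ of some limit curve on $[0,2T]$, since otherwise a sequence of exceptional times would contradict the preceding paragraph. Applying that paragraph to times with $X(t_j)\to p$, we can choose such a large $t$ for which the curve starts at $p$.

Choose $t'\ge t+T$ with $|X(t')-p|<\varepsilon/3$, and cut $[t,t']$ into intervals with lengths in $[T,2T]$. On each interval, replace $X$ by its approximating limit curve. These curves start at $p$, have jumps smaller than $\varepsilon$, and end within $\varepsilon$ of $p$. □

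The next lemma supplies (3) for the algorithm.

**Lemma 2.** *Almost surely on $\mathcal E$, we have $\hat\Psi_l\to\Psi(v)$ along every subsequence on which $v_l$ converges, where $v$ is the limit.*

Before proving it, we establish the same property for the sample mean of one fixed function.

**Lemma 3.** *Let $\phi$ be bounded and measurable on $\Theta$. Almost surely on $\mathcal E$, we have $\hat{\mathbb E}_l[\phi]\to\mathbb E_v[\phi]$ along every subsequence on which $v_l$ converges, where $v$ is the limit.*

*Proof.* We may take $\phi$ scalar with $\|\phi\|\le1$. Hoeffding's inequality, applied conditionally on the earlier iterations, gives
$$\Pr\big(\text{iteration } l \text{ occurs and } |\hat{\mathbb E}_l[\phi]-\mathbb E_{v_l}[\phi]|>t\big)\le2e^{-n_lt^2/2}.$$
This is summable in $l$ for every $t>0$. By the Borel–Cantelli lemma, $\hat{\mathbb E}_l[\phi]-\mathbb E_{v_l}[\phi]\to0$ almost surely on $\mathcal E$. Finally, $\mathbb E_v[\phi]$ is continuous in $v$, because $f_v(\theta)$ is continuous on the compact set $\mathcal V\times\Theta$. □

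*Proof of Lemma 2.* Put $g=(G,G\Gamma)$. Fix an outcome for which Lemma 3 holds for all of the countably many functions
$$\mathbf 1\{H\le q\},\qquad \mathbf 1\{U\le q\},\qquad gS_{q,q'}\qquad(q,q'\in\mathbb Q).$$
Take all limits along a subsequence on which $v_l\to v$. Since $L(v)>0$, it suffices to show that $\hat{\mathbb E}_l[g\hat S_l]\to\mathbb E_v[gS_v]$.

Let $(Y,r)$ be $(H,\rho)$ or $(U,1-\rho)$, and take rationals $q<\xi_Y(v)<q'$. By (2c), neither is an $r$-quantile, so
$$P_v(Y\le q)<r<P_v(Y\le q').$$
These strict inequalities eventually hold for $\hat P_l$ too, and they force every sample $r$-quantile into $[q,q']$. Thus the two sample quantiles tend to $\xi_H(v)$ and $\xi_U(v)$.

The map $(a,b)\mapsto S_{a,b}$ is continuous in the supremum norm, because $\delta$ is continuous and $H,U$ are bounded. Hence $\|\hat S_l-S_v\|\to0$. For $\sigma=S_{q,q'}$ with any rational $q,q'$, we have $\hat{\mathbb E}_l[g\sigma]\to\mathbb E_v[g\sigma]$, and therefore
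$$\limsup\big|\hat{\mathbb E}_l[g\hat S_l]-\mathbb E_v[gS_v]\big|\le\|g\|\Big(\limsup\hat{\mathbb E}_l|\hat S_l-\sigma|+\mathbb E_v|\sigma-S_v|\Big).\tag{4}$$
The right side is at most $2\|g\|\,\|\sigma-S_v\|$, which tends to zero as $(q,q')\to(\xi_H(v),\xi_U(v))$. □

*Proof of Theorem 1.* Set $w_l=0$ if iteration $l$ does not occur. For $l\ge2$ we have $\hat\eta_l=\mathbb E_{v_l}[\Gamma]$, so these $w_l$ are martingale differences, and
$$\mathbb E|w_l|^2\le\|\Gamma\|^2\lambda_l^2/n_l=O(l^{-\beta-2\lambda}).$$
The bounds are summable, so $\sum w_l$ converges almost surely.

On $\mathcal E$, apply Lemma 1 to (2) with $x_l=\hat\eta_l$ and $y_l=\hat\Psi_l-\hat\eta_l$. These sequences are bounded, since $|\hat\eta_l|\le\|\Gamma\|$ and $|\hat\Psi_l|\le\|\Gamma\|$. If $\hat\eta_l\to p$ along a subsequence, then $v_l\to m^{-1}(p)$ along it, and Lemma 2 gives $y_l\to F(p)$. This is (3). □

### E. Convergence with Sharp Selection

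The proof of Theorem 1 is complete, and we turn to the extension. Sharp selection keeps about a fraction $\rho$ of the samples. It is therefore natural to ask that the quantiles be chosen so that
$$\mathbb E_v[S_v]=\rho\qquad\text{for all }v\in\mathcal V.\tag{5}$$

**Theorem 2.** *Theorem 1 holds for sharp selection if (2c) is replaced by (5).*

*Proof.* Only Lemma 2 needs a new proof. Define the score $R=G$ on the feasible set and $R=d-H<0$ elsewhere. Then $\Lambda_l$ consists of $k_l$ samples of highest score.

Moreover, $S_v=\mathbf 1\{R\ge c\}$ for some $c$. If $\xi_H(v)>d$, take $c=d-\xi_H(v)$. Otherwise take $c=\xi_U(v)$, which is positive because $U\ge0$ and $\mathbb E_v[S_v]<1$.

Apply Lemma 3 to $\sigma=\mathbf 1\{R\ge q\}$ and to $g\sigma$ for all rational $q$, and let $v_l\to v$ along a subsequence. Of the two sets of samples selected by $\hat S_l$ and by $\sigma$, one contains the other. Hence, for $q<c$,
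$$\hat{\mathbb E}_l|\hat S_l-\sigma|=\big|k_l/n_l-\hat{\mathbb E}_l[\sigma]\big|\longrightarrow\big|\rho-\mathbb E_v[\sigma]\big|=P_v(q\le R<c).$$
Inequality (4) applies to this $\sigma$. Its right side equals $2\|g\|P_v(q\le R<c)$, which tends to zero as $q\uparrow c$. □

**Remark 1.** Condition (5) can be met whenever the level sets of $R$ have Lebesgue measure zero. Take the smallest $\xi_H(v)$ and the largest $\xi_U(v)$. Then either $\xi_H(v)>d$, or $\xi_H(v)\le d$ and $\xi_U(v)\ge\inf G$. In both cases the threshold in use carries no mass, which gives (5).

**Remark 2.** With exact indicators, $U$ takes no value in $(0,\inf G)$. So (2c) fails at any $v$ with $P_v(H\le d)=\rho$, which is where the algorithm passes from seeking feasibility to improving the objective. Theorem 2 covers this passage.

## V. The Role of the Assumptions

This section explains two features of the statements above. Neither is needed for the proofs.

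### A. Staying in the Parameter Set

We formulated Theorem 1 on the event $\mathcal E$ because a run always has some chance of leaving a compact $\mathcal V$. To see this, let $c$ be the maximum over $\mathcal V$ of the first coordinate of $m$. By Assumption 1, the set on which the first coordinate of $\Gamma$ exceeds $c'$ has positive measure for some $c'>c$.

For each $N$, with positive probability all samples drawn in the first $N$ iterations fall in this set. Since $\prod_l(1-\alpha_l)=0$, for large $N$ this pushes the first coordinate of $\hat\eta_l$ above $c$, unless the run has already stopped. Condition (2f) is therefore best read as a condition on the run.

### B. Ties at the Threshold

With sharp selection, Assumptions 1 and 2 alone do not give the conclusion on the runs that satisfy (2f). Take
$$\Theta=\mathcal V=[-1,1],\quad \Gamma=\theta,\quad \rho=0.01,\quad G=10+\theta,\quad H=\min(|\theta|,\rho),\quad d=-1,$$
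with $v_1=0$, $\alpha_l=1/(l+1)$, $\lambda_l=0$ and $n_l=10^7l$. The function $m$ is odd and increasing, with $m(1)=\coth1-1>0.31$. For $v\in\mathcal V$,
$$P_v(|\theta|<\rho)=\frac{\sinh\rho v}{\sinh v}\in[0.85\rho,\ \rho],$$
where the ratio is read as $\rho$ at $v=0$.

Here $U=0$, and the support of the law of $H$ is $[0,\rho]$, so the quantiles of all levels are unique. We have $\xi_H(v)=\rho$ and thus $S_v=1$. It follows that
$$F(m(v))=\frac{\mathrm{Var}_v[\theta]}{10+m(v)}>0.$$
Assumption 1 and (2a)–(2e) hold. Every integral curve leaves $m(\mathcal V)$, so (1) has no internally chain recurrent set.

By Hoeffding's inequality, the probability that iteration $l$ occurs and has fewer than $0.8k_l$ samples in $(-\rho,\rho)$ is at most $e^{-2n_l(0.05\rho)^2}=e^{-5l}$. With probability above $0.99$, this never happens. Then at least $80\%$ of every elite set lies in $(-\rho,\rho)$, so
$$|\hat\Psi_l|\le0.01+0.2\cdot\tfrac{11}{9}<0.26.$$
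By induction, $|\hat\eta_l|<0.26$ for all $l$. These runs satisfy (2f), and the conclusion fails for all of them.

## VI. Conclusions and Discussions

The convergence theorem for CCE reduces to one property: along a convergent subsequence of parameters, the sampled elite mean tends to the exact elite mean at the limit. For continuous selection, this follows by placing each quantile between two rationals. For sharp selection without ties, it follows by counting.

The result shares the limitations of the original. It gives no rate, it assumes exact values of $G$ and $H$, and it concerns only runs that stay in a compact set. It also does not assert that the limit set consists of feasible or optimal distributions.

## References

[1] M. Wen and U. Topcu, "Constrained cross-entropy method for safe reinforcement learning," *IEEE Transactions on Automatic Control*, DOI 10.1109/TAC.2020.3015931.

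[2] M. Wen and U. Topcu, "Constrained cross-entropy method for safe reinforcement learning," in *Advances in Neural Information Processing Systems 31*, 2018, pp. 7450–7460.

[3] M. Benaïm, "A dynamical system approach to stochastic approximations," *SIAM Journal on Control and Optimization*, vol. 34, no. 2, pp. 437–472, 1996.

[4] J. Hu, P. Hu, and H. S. Chang, "A stochastic approximation framework for a class of randomized optimization algorithms," *IEEE Transactions on Automatic Control*, vol. 57, no. 1, pp. 165–178, 2012.

[5] E. Zhou and J. Hu, "Gradient-based adaptive stochastic search for non-differentiable optimization," arXiv:1301.1333, 2013.

[6] Z. Zhang, J. Jin, M. Jagersand, J. Luo, and D. Schuurmans, "A simple decentralized cross-entropy method," in *Advances in Neural Information Processing Systems*, 2022, arXiv:2212.08235.

[7] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

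[8] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen, "Information-geometric optimization algorithms: A unifying picture via invariance principles," *Journal of Machine Learning Research*, vol. 18, no. 18, pp. 1–65, 2017.

[9] R. Kimura and Y. Akimoto, "Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces," arXiv:2606.17523, 2026.

[10] K. Deb, "An efficient constraint handling method for genetic algorithms," *Computer Methods in Applied Mechanics and Engineering*, vol. 186, pp. 311–338, 2000.

[11] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[12] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, no. 1, pp. 328–348, 2005.

[13] R. K. Goebel and A. R. Teel, "Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems," arXiv:2604.08807, 2026.
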